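# What Is the Distribution of the Number of Vote Operations Needed in a Large Election?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the number of alternatives and draw $n$ votes i.i.d. from an arbitrary distribution. Xia (2012) stated that under an integer generalized scoring rule, a strategic individual needs $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or infinitely many vote operations, with probability close to one. He left open the rate of convergence and the probability of each case. We prove a limit law that answers both questions. Outside an event of probability $O(n^{-1/2})$, the number of operations is infinite or within a constant of one of finitely many linear functions of the profile. The probability of each case is a weighted sum of Gaussian measures of polyhedral cones, up to an error $O(n^{-1/2})$, and this rate is optimal. The weights are periodic in $n$, and they depend on parity already for Copeland bribery. A fifth case, a positive constant, is missing from the earlier statement and can occur when the distribution lacks full support.

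The law holds for generalized scoring rules and operations with arbitrary real entries. It also holds for all rules and attacks definable in Presburger arithmetic, including Dodgson's and Young's rules. For this second class we also obtain the exact asymptotics of the probability that $k=o(\sqrt n)$ operations are needed, unless that probability is exponentially small.

## 1. Introduction

A voting rule turns the preferences of many agents into one decision, and the agents may try to steer that decision. By the Gibbard–Satterthwaite theorem [7, 19], every non-dictatorial rule with at least three possible winners sometimes rewards a false vote. It is therefore natural to measure how much work an attack takes. Three kinds of attack have received most of the attention.

- *Manipulation*: a coalition chooses its votes strategically.
- *Bribery*: an outsider pays to replace votes [6]. The fewest replacements that change the winner is the *margin of victory*.
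- *Control*: the organizer adds, deletes, or partitions votes [2].

In random elections with a fixed number of alternatives, the critical size of a coalition is typically $\sqrt n$. This was shown for positional scoring rules by Procaccia and Rosenschein [18], and for *generalized scoring rules (GSRs)* by Xia and Conitzer [24]. Xia [20] then described many attacks in a common language of *vote operations*. His main theorem says that for integer GSRs and i.i.d. votes, with probability at least $1-\epsilon$, the number of operations needed is $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or $\infty$.

That paper names two limitations: it has no convergence rate, and it does not say how likely each case is. It also leaves out irrational scores, non-homogeneous rules such as Dodgson's, and attacks on the voting procedure.

### 1.1 Our Contributions

We study two classes of problems. In a *conic* problem, success is decided by finitely many homogeneous linear inequalities, with real coefficients, in the numbers of votes and operations of each type. This class contains every problem of [20], with the integrality assumptions removed. In a *semilinear* problem, success is decided by a formula of Presburger arithmetic.

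**Theorem 1 (informally put).** Fix the number of alternatives, a conic or semilinear problem, and any distribution $\pi$. Draw $n$ votes i.i.d. from $\pi$, and let $Z_n$ be the centered histogram divided by $\sqrt n$. With probability $1-O(n^{-1/2})$, the number of operations needed is
$$0,\qquad k,\qquad \sqrt n\,\ell(Z_n)+O(1),\qquad an+\sqrt n\,\ell(Z_n)+O(1),\qquad\text{or}\qquad\infty,$$
where the constants $k,a>0$ and the linear form $\ell$ come from a finite list. Up to $O(n^{-1/2})$, each entry has probability equal to the Gaussian measure of a polyhedral cone times a weight that is periodic in $n$.

Four examples show that the statement is sharp. The error term is optimal. The case $k$ does occur, so the theorem of [20] needs a correction. The period cannot be removed. Finally, the two classes cannot be merged: irrational coefficients together with one additive constant can produce every order $n^\gamma$, $1/2<\gamma<1$, along subsequences.

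An additive error hides rare events, such as the success of a very small coalition. For semilinear problems, Theorem 2 gives the probability that exactly $k=o(\sqrt n)$ operations are needed, up to a factor $1+o(1)$ and an exponentially small term.

### 1.2 Related Work and Discussion

**Three related papers.** First, Pritchard and Wilson [17] found the limit law of the minimum manipulating coalition size for positional rules and uniform $\pi$. We follow their idea of replacing an integer program by a linear program with Gaussian data.

Second, Mossel, Procaccia, and Rácz [14] studied coalitions that change $c\sqrt n$ votes under a GSR, and the smoothness in $c$ of their limiting success probability. They allow real scores. They assume that $\pi$ has full support and that each alternative wins with probability bounded away from zero. We need neither assumption, and we treat general operations and give a rate. We do not study smoothness.

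Third, the strongest general bounds that we know are those of Xia [23]. He determines, up to constant factors, the worst-case likelihood that a budget $B$ suffices, for problems described by integer matrices and strictly positive distributions. A typical answer is $\Theta(\min\{B/\sqrt n,1\})$. For i.i.d. votes, our theorems turn such bounds into asymptotic equalities. His model also allows non-identical distributions, for which we give an additive approximation (Corollary 1), and adversarial contamination, which we do not consider.

**Other work.** Vote operations were carried over to general ballot and decision spaces in [21]. For uniform $\pi$, de Panafieu, Durand, and Perarnau [16] computed the limiting probability that STV is coalitionally manipulable. Karabekyan and Karpov [11] computed limiting coalition sizes and small-budget constants for STV and certain Condorcet rules with three alternatives. These are explicit evaluations of laws of the kind established here.

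Presburger descriptions of voting rules and attacks were developed for algorithmic purposes in [12, 13]. That a rational integer program differs from its relaxation by a bounded periodic term, deep inside suitable cones, goes back to Gomory [9]; see also [4, 15]. Section 4 proves the variant that we need, which allows irrational data and strict inequalities.

### 1.3 Structure of the Paper

Sections 2 and 3 give the definitions. Section 4 describes the number of operations as a function of the profile, and Section 5 derives the limit laws. Section 6 contains applications, and Section 7 lists open questions. Appendix A proves the lemmas, and Appendix B discusses which cases occur.

## 2. Preliminaries

There are $m$ alternatives and a finite set $\mathcal B$ of ballots, by default the linear orders. A profile is identified with its *histogram* $x\in\mathbb N^{\mathcal B}$, where $0\in\mathbb N$. We write $\sigma(x)=\sum_i x_i$.

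**Definition 1** ([24]). Let $f:\mathbb R^{\mathcal B}\to\mathbb R^K$ be linear, and let $g$ map total preorders on $K$ indices to alternatives. The *generalized scoring rule* $GS(f,g)$ elects $g(\mathrm{Ord}(f(x)))$, where $\mathrm{Ord}$ orders the components of a vector by size. It is an *integer* GSR if the matrix of $f$ is integral.

Given a distribution $\pi$ on $\mathcal B$, let $S$ be its support, $s=|S|$, and $\mathcal Z=\{z\in\mathbb R^S:\sigma(z)=0\}$. Let $X_n\in\mathbb N^S$ be the histogram of $n$ i.i.d. votes, and let $Z_n=(X_n-n\pi)/\sqrt n$. Let $Z$ be the centered Gaussian vector with covariance $\mathrm{diag}(\pi)-\pi\pi^{\top}$. It has a positive density on $\mathcal Z$.

A subset of $\mathbb N^d$ is *Presburger-definable* if it is described by linear inequalities with integer coefficients and constants, Boolean connectives, and quantifiers over $\mathbb N$. We use two published results.

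**Fact 1** ([5, 8, 10]). Every Presburger-definable subset of $\mathbb N^d$ is a finite disjoint union of sets $y_0+\mathbb Ny_1+\dots+\mathbb Ny_e$, where all $y_i\in\mathbb N^d$ and $y_1,\dots,y_e$ are linearly independent.

**Fact 2** ([3]). Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^d$ whose sum has identity covariance. For every convex set $Q$, the probability $\Pr(\sum_i\xi_i\in Q)$ differs from the standard Gaussian measure of $Q$ by at most an absolute constant times $d^{1/4}\sum_i\mathbb E\|\xi_i\|^3$.

## 3. Vote Operations

The strategic individual has $T$ types of operation. Her action is a vector $v\in\mathbb N^T$ that records how often she uses each type.

**Definition 2.** A *goal* is a set $G\subseteq\mathbb N^{\mathcal B}\times\mathbb N^T$. Its *cost function* is
$$F(x)=\min\{\|v\|_1:(x,v)\in G\},\qquad \min\emptyset=\infty .$$
We call $F$ *conic* if membership in $G$ depends only on the signs ($+$, $0$, or $-$) of finitely many real linear forms in $(x,v)$. We call $F$ *semilinear* if $G$ is Presburger-definable.

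In [20], the operations are the columns of a matrix $\Delta$, and the winner after the action $v$ is $g(\mathrm{Ord}(f(x)+\Delta v))$. The problems CVO, DVO, and CWVO ask for this winner to be a given alternative $c$, to differ from $c$, and to differ from the original winner, respectively. All three are conic for every real $f$ and $\Delta$. They are also semilinear when $f$ and $\Delta$ are integral.

Unless stated otherwise, constants may depend on $G$ and $\pi$, but not on $n$.

## 4. The LP Formulation

Fix $S$, and consider only histograms in $\mathbb N^S$. Given a finite set $H$ of nonzero linear forms on $\mathbb R^S$ and a constant $C$, call $x\in\mathbb N^S$ *regular* if $|h(x)|>C$ for all $h\in H$.

Let $F$ be conic. List the forms that define $G$, together with the coordinates $v_1,\dots,v_T$. A *cell* $U$ is a sign pattern of this list that is attained by some $(x,v)\in G$ with $x\in\mathbb N^S$. We attach three objects to it.

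- $L_U\subseteq\mathbb R^S\times\mathbb R^T$ is the real span of the *integer* vectors on which all forms of sign $0$ vanish.
- $A_U$ is the matrix whose rows are the other forms, each multiplied by its sign.
- $\Lambda_U$ is the group of all $x\in\mathbb Z^S$ such that $(x,v)\in L_U$ for some $v\in\mathbb Z^T$.

For $x\in\mathbb N^S$ and $v\in\mathbb Z^T$, we have $(x,v)\in G$ exactly when $(x,v)\in L_U$ and $A_U(x,v)>0$ for some cell $U$. Call $U$ *full* if $\Lambda_U$ has finite index in $\mathbb Z^S$. For $\tau\ge0$, define a linear program over real $v$:
$$\lambda_U(x,\tau)=\min\Big\{\sum_i v_i:\ (x,v)\in L_U,\ \ A_U(x,v)\ge\tau\mathbf 1\Big\}.\tag{LP$_U$}$$
Every feasible $v$ is nonnegative, because the coordinates are in our list.

The use of $L_U$ matters for irrational data. The equation $v_1+\sqrt2\,v_2=x_1-x_2$ forces $v_2=0$ in integers, so the naive relaxation would be wrong by a factor $\sqrt2$.

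**Lemma 1.** If $F$ is conic, there are $H$ and $C$ such that for every regular $x$, the values $F(x)$ and
$$\Phi(x)=\min\{\lambda_U(x,0):U\text{ is full and }x\in\Lambda_U\}$$
are both infinite or differ by at most $C$.

The next lemma puts both classes in one normal form. A *chamber* of $H$ is a connected component of $\{x\in\mathbb R_{>0}^S:h(x)\neq0\text{ for all }h\in H\}$.

**Lemma 2.** If $F$ is conic or semilinear, there are $H$ (containing the coordinates), $C$, and an integer $D\geq 1$ with the following property. For each chamber $\Omega$ and each $r\in(\mathbb Z/D)^S$, one of these statements holds for all regular $x\in\Omega$ with $x\equiv r\pmod D$:

1. $F(x)=k$, for a fixed $k\in\mathbb N$;
2. $|F(x)-\ell(x)|\le C$, for a fixed $\ell\in H$ that is positive on $\Omega$;
3. $F(x)=\infty$.

We call $k$, $\ell$, or $\infty$ the *label* of $(\Omega,r)$. Both lemmas are proved in Appendix A.

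## 5. The Main Theorem

We begin with the smallest instance.

**Example 1.** Take majority between $a$ and $b$, with ties won by $a$. Electing $b$ by adding votes costs $F(x)=\max\{0,x_a-x_b+1\}$. For uniform $\pi$, the line $\mathcal Z$ splits into two cones of Gaussian measure $1/2$. On one the cost is $0$, and on the other it is $\sqrt n\,\ell(Z_n)+1$ with $\ell(z)=z_a-z_b$. For even $n$ we have $\Pr(F(X_n)=0)=\frac12-\Theta(n^{-1/2})$. So the error $O(n^{-1/2})$ below is optimal.

**Theorem 1.** *Let $F$ be a conic or semilinear cost function, and let $\pi$ be any distribution over ballots. There are a constant $C$, a period $D$, and finitely many regimes $j$ with the following properties. Each regime has a nonempty open polyhedral cone $\Gamma_j\subseteq\mathcal Z$, a $D$-periodic weight $w_j(n)\in\{0,D^{1-s}\}$, and events $E_{n,j}$. For each $n$ these events are disjoint.*

**(a)** *For all $n\geq 1$ we have $\sum_jw_j(n)\Pr(Z\in\Gamma_j)=1$. If $Q$ is $\mathcal Z$ or any half-space of $\mathcal Z$, then*
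$$\big|\Pr(E_{n,j},\,Z_n\in Q)-w_j(n)\Pr(Z\in\Gamma_j\cap Q)\big|\le C/\sqrt n .$$

**(b)** *Each regime has one of five types, which describes the cost on $E_{n,j}$ for all $n$:*

1. *$F(X_n)=k_j=0$;*
2. *$F(X_n)=k_j$, where $1\le k_j\le C$;*
3. *$|F(X_n)-\sqrt n\,\ell_j(Z_n)|\le C$, where $\ell_j$ is a linear form that is positive on $\Gamma_j$;*
4. *$|F(X_n)-a_jn-\sqrt n\,\ell_j(Z_n)|\le C$, where $a_j>0$ and $\ell_j$ is a linear form;*
5. *$F(X_n)=\infty$.*

**(c)** *Let $p_i(n)$ be the sum of $w_j(n)\Pr(Z\in\Gamma_j)$ over the regimes of type $i$, and let $1\le\beta\le\sqrt n/C$. Writing $F$ for $F(X_n)$, the events*
$$F=0,\qquad 1\le F\le C,\qquad \tfrac1\beta\sqrt n<F<\beta\sqrt n,\qquad \tfrac1Cn<F<Cn,\qquad F=\infty$$
*have probabilities $p_1(n),\dots,p_5(n)$, up to $O(1/\beta)$ for the third and $O(n^{-1/2})$ for the others. Moreover, uniformly in $0\le t\le n/C$,*
$$\Pr(F\le t)=\sum_{\substack{j\text{ of type }1,2\\ k_j\le t}}w_j(n)\Pr(Z\in\Gamma_j)+\sum_{j\text{ of type }3}w_j(n)\Pr\Big(Z\in\Gamma_j,\ \ell_j(Z)\le\frac t{\sqrt n}\Big)+O(n^{-1/2}).\tag{1}$$

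**Proof of Theorem 1.** Take $H$, $D$, and the notion of regularity from Lemma 2. The cost is governed by the chamber and the residue of $X_n$. The following lemma, proved in Appendix A, shows that these are nearly independent.

**Lemma 3.** Fix $S$, $\delta>0$, and positive integers $D,M$. Let $X$ be the histogram of $n$ independent votes, each supported on $S$ and taking every value in $S$ with probability at least $\delta$. Let $Y$ be Gaussian with the same mean and covariance as $X$. The following bounds are uniform over such vote distributions.

(i) For every fixed nonzero linear form $h$ and constant $C$, $\Pr(|h(X)|\le C)=O(n^{-1/2})$.

(ii) Uniformly over intersections $Q$ of at most $M$ open or closed half-spaces, and over $r\in(\mathbb Z/D)^S$ with $\sigma(r)\equiv n$,
$$\Pr(X\in Q,\ X\equiv r)=D^{1-s}\Pr(Y\in Q)+O(n^{-1/2}).$$

*Step 1: the regimes.* A regime is a pair $j=(\Omega,r)$, where $\Omega$ is a chamber whose closure contains $\pi$ and $r\in(\mathbb Z/D)^S$. Let $E_{n,j}$ be the event that $X_n$ is regular, lies in $\Omega$, and is congruent to $r$. Put $w_j(n)=D^{1-s}$ if $\sigma(r)\equiv n$, and $w_j(n)=0$ otherwise. With $H_0=\{h\in H:h(\pi)=0\}$, put
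$$\Gamma_j=\Gamma_\Omega=\{z\in\mathcal Z:\text{each }h\in H_0\text{ has the same sign at }z\text{ as on }\Omega\}.$$
This cone contains $x-\pi$ for every $x\in\Omega$ with $\sigma(x)=1$, so it is nonempty.

On all these chambers, a form $h\notin H_0$ has the sign of $h(\pi)$. Hence different chambers differ in sign on $H_0$, and their cones are disjoint. Since $\mathbb R^S=\mathcal Z\oplus\mathbb R\pi$, no $h\in H_0$ vanishes on all of $\mathcal Z$. So almost surely $h(Z)\ne0$ for all $h\in H_0$. In that case $Z\in\Gamma_\Omega$, where $\Omega$ is the chamber containing $\pi+\epsilon Z$ for small $\epsilon>0$. Exactly $D^{s-1}$ residues satisfy $\sigma(r)\equiv n$. This proves the identity in (a).

*Step 2: their probabilities.* If $\sigma(r)\not\equiv n$, then $E_{n,j}$ is empty. Otherwise we argue as follows. By Lemma 3(i), $X_n$ is regular with probability $1-O(n^{-1/2})$. By Hoeffding's inequality, outside an exponentially unlikely event, every $h\notin H_0$ has the same sign at $X_n$ as at $\pi$. For $h\in H_0$ we have $h(X_n)=\sqrt n\,h(Z_n)$. So $E_{n,j}$ agrees with $\{Z_n\in\Gamma_j,\ X_n\equiv r\}$ up to probability $O(n^{-1/2})$. Lemma 3(ii), with $Y=n\pi+\sqrt nZ$, now gives the estimate in (a).

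*Step 3: their types.* A constant label gives type 1 or 2, and the label $\infty$ gives type 5. For a linear label $\ell$, put $\ell_j=\ell$ and note that
$$\ell(X_n)=n\ell(\pi)+\sqrt n\,\ell(Z_n).$$
Since $\ell>0$ on $\Omega$, we have $\ell(\pi)\ge0$. If $\ell(\pi)>0$, the type is 4, with $a_j=\ell(\pi)$. If $\ell(\pi)=0$, then $\ell\in H_0$, so $\ell>0$ on $\Gamma_j$ and the type is 3. Choose $C$ large enough for all bounds so far, and such that $k_j\le C$ and $2/C<a_j<C/2$ for all $j$. This proves (b).

*Step 4: the five cases.* By (a), the events $E_{n,j}$ cover probability $1-O(n^{-1/2})$. Types 1, 2, and 5 determine $F$ exactly. In a regime of type 4, we have $n/C<F<Cn$ outside an exponentially unlikely event.

In a regime of type 3, the event $F\le t$ lies between the two events $\ell_j(Z_n)\le(t\pm C)/\sqrt n$. The variable $\ell_j(Z)$ is a nondegenerate Gaussian, so its density is bounded. By (a), uniformly in $t\in\mathbb R$,
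$$\Pr(E_{n,j},\,F\le t)=w_j(n)\Pr\big(Z\in\Gamma_j,\ \ell_j(Z)\le t/\sqrt n\big)+O(n^{-1/2}).$$
Thus such a regime gives mass $O(n^{-1/2})$ to $F\le C$ and to $F\geq n/C$, and mass $O(1/\beta)$ to the complement of $(\sqrt n/\beta,\beta\sqrt n)$. That interval lies inside $(C,n/C)$. Summing over the regimes proves (c). ∎

**More comments on the sharpness of the theorem.** The next three examples concern the fifth case, the period, and the separation of the two classes.

**Example 2 (a positive constant occurs).** Use the veto rule on $\{a,b,c\}$ with alphabetical tie-breaking, and let $\pi$ always rank $c$ last. Then $a$ wins, and one added vote that vetoes $a$ elects $b$. So the cost of CVO for $b$ is exactly $1$, for every $n$, with probability one. This contradicts Theorem 1 of [20] as stated. Lemma 2 there presumes that two components with equal means differ by $\Theta(\sqrt n)$, but they may be equal on all of $S$. Appendix B shows that type 2 disappears for the standard problems under a GSR when $\pi$ has full support.

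**Example 3 (parity matters).** Use Copeland on $\{a,b,c,d\}$, with half a point for a pairwise tie and alphabetical tie-breaking. Let $\pi$ be uniform, and let $F_n$ be the fewest vote changes that elect $c$. Take $n$ odd, and form the profile of size $n+1$ by adding an independent vote. With probability tending to one, each ranking occurs more than $\sqrt n+6$ times. Assume this below.

If $F_n\le\sqrt n$, then $F_{n+1}\le F_n+6$. Indeed, after the same bribery, the extra vote can at worst turn some pairwise margins into ties. Each tie is repaired by one adjacent swap in an unbribed vote.

Now consider the following event for the first $n$ votes. The five victories $c\to a$, $c\to b$, $a\to d$, $b\to d$, $d\to c$ have margins above $2\sqrt n$, and $a$ beats $b$ by less than $\sqrt n$. An adjacent swap changes just one margin, so the six margins are linearly independent on $\mathcal Z$. Hence the event has limiting probability $p>0$.

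On this event $F_n>\sqrt n$: while the five victories stand, the winner of the odd contest between $a$ and $b$ has two points and defeats $c$ on the tie-break. With $n+1$ votes, at most $(\sqrt n+1)/2$ adjacent swaps tie $a$ with $b$, and then $c$ wins. Therefore
$$\Pr(F_{n+1}\le\sqrt n+6)\ge\Pr(F_n\le\sqrt n)+p-o(1).$$
By (1), the limit laws along residue classes have no atom at $1$. So $F_n/\sqrt n$ does not converge in distribution.

**Example 4 (the classes cannot be merged).** Let $\theta=(\sqrt5-1)/2$. Take two ballots, $\pi=(\theta,1-\theta)$, and the goal
$$0<\theta v_1-v_2<\theta\sigma(x)-x_1+v_3-v_4<1 .$$
Only the last inequality is inhomogeneous. The third expression must equal the fractional part $\{\theta n\}$, so
$$F(x)=\big|x_1-\lfloor\theta n\rfloor\big|+\mu(\{\theta n\}),\qquad \mu(\epsilon)=\min\{v_1+v_2:0<\theta v_1-v_2<\epsilon\}.$$

We have $\mu(\epsilon)=\Theta(1/\epsilon)$. For the lower bound, $(\theta v_1-v_2)(v_1/\theta+v_2)=v_1^2-v_1v_2-v_2^2$ is a positive integer. For the upper bound, the Fibonacci numbers $\phi_k=\Theta(\theta^{-k})$ satisfy $\theta\phi_k-\phi_{k-1}=\theta^k$ for odd $k$.

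Fix $1/2<\gamma<1$. For large odd $k$, let $u=\lceil\phi_k^{(1-\gamma)/(1+\gamma)}\rceil$ and $n=u\phi_k$. Then $\{\theta n\}=u\theta^k=\Theta(n^{-\gamma})$. The first term of $F(X_n)$ has expectation $O(\sqrt n)$. So along these $n$, we have $F(X_n)=\Theta(n^\gamma)$ with probability tending to one.

**Non-identical votes.** If voters have different distributions, the expected margin can have any order up to $n$, so there is no list of five cases. The Gaussian approximation still holds.

**Corollary 1.** *Let $F$ be conic or semilinear, let $C,D$ be as in Lemma 2, and let $X,Y$ be as in Lemma 3. Let $R$ be independent of $Y$ and uniform over the residues with $\sigma(R)\equiv n\pmod D$. Let $F^*$ be the label of the pair (chamber of $Y$, $R$), evaluated at $Y$, with $F^*=\infty$ if $Y$ is in no chamber. Uniformly in $t\in\mathbb R$ and in the vote distributions,*
$$\Pr(F^*\le t-C)-O(n^{-1/2})\le\Pr(F(X)\le t)\le\Pr(F^*\le t+C)+O(n^{-1/2}).$$

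**Proof.** Discard irregular $X$ by Lemma 3(i). For each $(\Omega,r)$, apply Lemma 3(ii) to the part of $\Omega$ where the label is at most $t\pm C$, and sum. ∎

**Small budgets.** For semilinear problems we can replace the additive error by a relative one. A *quasi-polynomial* is a polynomial with periodic coefficients.

**Theorem 2.** *Let $F$ be semilinear, let $\pi$ be any distribution, and let $B_n=o(\sqrt n)$. Uniformly over integers $0\le k\le B_n$,*
$$\Pr(F(X_n)=k)=(1+o(1))\sum_{e=0}^{s-1}q_e(k,n)\,n^{-e/2}+O(\exp(-\eta n)).$$
*The constant $\eta>0$ and the functions $q_e\ge0$ depend only on $F$ and $\pi$. The $q_e$ are periodic in $n$, with a common period. For large $k$, $q_e$ is a quasi-polynomial in $k$ of degree at most $e-1$, and $q_0=0$.*

**Proof of Theorem 2.** The graph $\{(x,k)\in\mathbb N^S\times\mathbb N:F(x)=k\}$ is Presburger-definable. By Fact 1, the set where $F$ is finite is a finite disjoint union of *pieces*
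$$x=x_0+\sum_it_ib_i,\qquad F(x)=k_0+\sum_it_ik_i\qquad(t_i\in\mathbb N),\tag{2}$$
where the vectors $(b_i,k_i)\in\mathbb N^S\times\mathbb N$ are linearly independent. The $b_i$ themselves are independent. Otherwise, the positive and negative parts of an integer relation among them would give two values of $F$ at one $x$.

We use the following claim, proved in Appendix A. Its order of magnitude is that of Xia's estimates for ties [22]; here we need the constant.

**Claim 1.** Let $b_1,\dots,b_d\in\mathbb N^S$ be linearly independent, with $\pi$ in the cone that they generate, and let $\nu=\gcd_i\sigma(b_i)$. There is $\omega>0$ such that, uniformly over $y\in\mathbb N^S$ with $\|y\|=O(B_n+1)$,
$$\Pr\Big(X_n\in y+\sum_i\mathbb Nb_i\Big)=\begin{cases}(\omega+o(1))\,n^{-(s-d)/2}&\text{if }\sigma(y)\equiv n\pmod\nu,\\0&\text{otherwise.}\end{cases}$$

Fix a piece. Let $I_0$ be the set of its indices $i\geq 1$ with $k_i=0$, and let $I_+$ be the set of those with $k_i>0$. The points of cost $k$ in the piece form a disjoint union of sets $y(t)+\sum_{i\in I_0}\mathbb Nb_i$. Here $t\in\mathbb N^{I_+}$ ranges over the solutions of $k_0+\sum t_ik_i=k$, and $y(t)=x_0+\sum_{i\in I_+}t_ib_i$ has norm $O(k+1)$.

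Suppose that $\pi$ is outside the closed cone generated by $\{b_i:i\in I_0\}$. For large $n$, all these points are then at distance at least a constant times $n$ from $n\pi$. By Hoeffding's inequality they contribute $O(\exp(-\eta n))$.

Otherwise, Claim 1 shows that the piece contributes $(\omega+o(1))N(k,n)\,n^{-e/2}$. Here $e=s-|I_0|\le s-1$, and $N(k,n)$ counts the solutions $t$ with $\sigma(y(t))\equiv n\pmod\nu$. Splitting each $t_i$ by its residue modulo $\nu$ shows that $\sum_kN(k,n)\zeta^k$ is a polynomial divided by $\prod_{i\in I_+}(1-\zeta^{\nu k_i})$. So for large $k$, $N$ is a quasi-polynomial of degree at most $|I_+|-1\le e-1$, and it is zero if $I_+$ is empty. Let $q_e$ be the sum of $\omega N$ over the pieces with exponent $e$. ∎

**Corollary 2.** *Let $F$ be semilinear, $e\ge1$ an integer, and $c_1,c_2>0$. Suppose that for each fixed integer $B\ge1$ and all large $n$,*
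$$c_1(B/\sqrt n)^e\le\Pr(0<F(X_n)\le B)\le c_2(B/\sqrt n)^e .$$
*Then there is a positive periodic function $\kappa(n)$ such that this probability equals $(\kappa(n)+o(1))(B/\sqrt n)^e$ whenever $B\to\infty$ and $B=o(\sqrt n)$.*

**Proof.** Fix the residue class of $n$, and let $W_i(B)=\sum_{k=1}^Bq_i(k,n)$. Letting $n\to\infty$ with $B$ fixed shows that $W_i=0$ for $i<e$ and that $W_e(B)\ge c_1B^e$. For large $B$, $W_e$ is a nondecreasing quasi-polynomial of degree at most $e$. Monotonicity makes the coefficient of $B^e$ constant, so $W_e(B)/B^e$ has a limit $\kappa\geq c_1$. Each term with $i>e$ is $O((B/\sqrt n)^i)$ and is negligible. ∎

For uniform $\pi$, Xia [23] proves the hypothesis with $e=1$ for coalitional manipulation and the margin of victory under many common rules.

## 6. Applications of the Main Theorem

### 6.1 Manipulation, Bribery, and Control

We recall the *standard problems* of [20]. The first four ask that a given alternative win (constructive) or lose (destructive) at the new histogram.

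- *Unweighted coalitional optimization (UCO).* The new histogram is $x+v$.
- *Bribery.* The variable $v_{VW}$ counts changes from ballot $V$ to ballot $W$, subject to $\sum_Wv_{VW}\le x_V$.
- *Control by deleting votes (CDV).* The new histogram is $x-v$, subject to $v\le x$.
- *Control by adding votes (CAV).* Votes are added from a pool of $n$ independent draws from a distribution $\pi'$. Pair each original vote with one pool vote, and regard the pair as a ballot drawn from $\pi\otimes\pi'$. Both histograms are then linear functions of $x$.
- *Margin of victory (MoV).* The operations are those of bribery, and the winner must change.
- *Minimum manipulation coalition size (MMCS).* This is MoV, with $v_{VW}=0$ unless $V$ prefers the new winner to the old one.

All supply constraints are homogeneous, so they can be included in $G$. Hence each standard problem is conic under every GSR. It is semilinear whenever the set of histograms won by each alternative is Presburger-definable.

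### 6.2 Dodgson's and Young's Rules

The Dodgson score of $c$ is the fewest adjacent swaps that make $c$ a Condorcet winner. It is the value of an integer program whose variables count the votes of each type in which $c$ is raised by a given number of places [1]. Young's rule uses a similar program for deleting votes. Minimization, comparison of scores, and a fixed tie-breaking order are expressible in Presburger arithmetic. So both rules are definable [12], although neither is a GSR.

### 6.3 Attacks on the Procedure

Under a definable rule, control by partition of the voters into two groups asks whether some $y\le x$ gives suitable winners at $y$ and $x-y$. This is an existential formula. A choice of agenda, or of alternatives from a fixed finite pool, is a finite disjunction. Either may be combined with vote operations. A fixed number of rounds of attack and defense, with budgets given by integer linear constraints, adds alternating quantifiers [13]. All these goals are semilinear.

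### 6.4 A Unified Corollary

**Corollary 3.** *Fix the number of alternatives and draw votes i.i.d. from any distribution.*

1. *Under every GSR with real scores, Theorem 1 holds for all standard problems, and for CVO, DVO, and CWVO with any finite set of real operations.*
2. *Under every integer GSR, Dodgson's rule, and Young's rule, Theorems 1 and 2 hold for all standard problems and for those of Section 6.3.*

## 7. Discussions and Future Work

**The constants.** The exponent in our error term is optimal, but we have not estimated how $C$ and $D$ depend on $m$, the rule, and $\pi$. The general constructions may give very large values. Good bounds for particular rules would show how many voters make the approximation accurate.

**Real scores vs. integer scores.** Theorem 1 needs no integrality of the scores, but we prove Theorem 2 only for semilinear problems. For irrational scores, rare events involve lattice points near irrational hyperplanes. Example 4 suggests that Diophantine conditions may then be needed.

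**Nonlinear rules.** Rules that compare nonlinear functions of the histogram, such as multi-winner STV with fractional transfers, are not covered. We do not know which orders of growth they allow.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $F_U(x)$ be the least $\|v\|_1$ over integer $v$ with $(x,v)\in L_U$ and $A_U(x,v)>0$. Then $F=\min_UF_U$, and $F_U(x)=\infty$ for $x\notin\Lambda_U$. If $U$ is not full, some nonzero form vanishes on $\Lambda_U$. Put it in $H$, so that $F_U=\infty$ at regular points.

Let $U$ be full. Add the constraints $\zeta\ge\sum_iv_i$ and $\zeta\ge0$ to (LP$_U$), and eliminate $v$ by Fourier–Motzkin elimination. The resulting inequalities are nonnegative combinations of the original ones. So for $\tau\geq 0$, the condition $\lambda_U(x,\tau)\le\zeta$ is equivalent to a finite system
$$h_i(x)\ge\alpha_i\tau,\qquad \zeta\ge\ell_j(x)+\alpha'_j\tau,\tag{3}$$
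with linear forms $h_i,\ell_j$ and constants $\alpha_i,\alpha'_j\ge0$. One of the $\ell_j$ is zero.

The cell is attained by an integer point, so (3) has a solution with $\tau>0$. Therefore $h_i=0$ implies $\alpha_i=0$, and such inequalities can be dropped. Put the remaining $h_i$ in $H$.

The subspace $L_U$ is rational, and hence so is $\{v:(0,v)\in L_U\}$. The integer points of the latter form a lattice that spans it. For $x\in\Lambda_U$, the fiber $\{v:(x,v)\in L_U\}$ is an integer translate of this subspace. So there is a constant $\rho$, independent of $x$, such that every point of the fiber is within $\|\cdot\|_1$-distance $\rho$ of an integer point of the fiber. Choose $\tau_0$ larger than $\rho$ times the largest absolute entry of $A_U$, and take $C\ge\tau_0\max_i\alpha_i$.

Let $x\in\Lambda_U$ be regular. If some $h_i(x)<0$, then $\lambda_U(x,0)=F_U(x)=\infty$. Otherwise every $h_i(x)>C$, so the program is feasible for $\tau=\tau_0$. Round an optimal solution to an integer point of the fiber within distance $\rho$. By the choice of $\tau_0$, the rounded point satisfies $A_U(x,v)>0$. Using (3),
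$$\lambda_U(x,0)\le F_U(x)\le\lambda_U(x,\tau_0)+\rho\le\lambda_U(x,0)+\tau_0\max_j\alpha'_j+\rho .$$
Enlarge $C$ and minimize over the finitely many cells. ∎

**Proof of Lemma 2.** Enlarging $H$ or $C$ refines the chambers and shrinks the regular set, so it preserves any label already established. We always include the coordinates in $H$.

*Conic case.* Start from Lemma 1, and call its constant $C_0$. By (3), $\lambda_U(x,0)$ equals $\max_j\ell_j(x)$ if all $h_i(x)\ge0$, and is infinite otherwise. Add to $H$ all nonzero differences between the forms $\ell_j$, taken over all full cells. These include the nonzero $\ell_j$ themselves. Let $D$ be a common multiple of the indices of the groups $\Lambda_U$ of the full cells.

The residue of $x$ now determines which of these groups contain $x$. The chamber determines which programs are feasible and how the forms $\ell_j$ are ordered. So for each $(\Omega,r)$, the function $\Phi$ is either infinite or a single form $\ell$ that is nonnegative on $\Omega$. If $\ell\ne0$, then $\ell\in H$, so $\ell$ is positive on $\Omega$, and statement 2 holds.

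If $\ell=0$, then $F(x)\le C_0$, and only actions with $\|v\|_1\le C_0$ matter. For each form $\psi$ defining $G$, add $x\mapsto\psi(x,0)$ to $H$ unless it vanishes on $\mathbb R^S$. Raise $C$ above $|\psi(0,v)|$ for all such $\psi$ and $v$. For regular $x$, the sign of $\psi(x,v)$ is then that of $\psi(x,0)$ if this form was added, and that of $\psi(0,v)$ otherwise. So the set of successful actions of norm at most $C_0$ depends only on the refined chamber, and statement 1 holds.

*Semilinear case.* Use the pieces (2), whose construction relied only on Fact 1. If a piece has fewer than $s$ vectors $b_i$, put in $H$ a nonzero form $h$ that vanishes on them, and take $C\ge|h(x_0)|$. This piece then has no regular point.

Otherwise the $b_i$ form a basis. Put the dual basis $b_1^*,\dots,b_s^*$ in $H$, take $C\ge\max_i|b_i^*(x_0)|$, and make $D$ a multiple of the index of $\sum_i\mathbb Zb_i$. A regular $x$ belongs to the piece exactly when $x-x_0\in\sum_i\mathbb Zb_i$ and all $b_i^*(x)>0$. This depends only on $(\Omega,r)$.

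On the piece, $F(x)=\ell(x)+k_0-\ell(x_0)$ with $\ell=\sum_ik_ib_i^*$. If $\ell=0$, statement 1 holds. Otherwise $\ell>0$ on $\Omega$, and statement 2 holds after adding $\ell$ to $H$ and enlarging $C$. If $(\Omega,r)$ belongs to no piece, statement 3 holds. ∎

**Proof of Lemma 3.** If $s=1$, then $X=Y$ is deterministic and both parts are immediate. Let $s\ge2$. For a unit vector $u\in\mathcal Z$, each vote contributes variance at least $\delta\min_a\sum_i(u_i-a)^2=\delta$ to $u\cdot X$. So the covariance of $X$ on $\mathcal Z$ is at least $\delta n$ times the identity. After normalization, each centered vote has norm $O(n^{-1/2})$. Fact 2 gives, uniformly over convex $Q$,
$$\Pr(X\in Q)=\Pr(Y\in Q)+O(n^{-1/2}).\tag{4}$$
In particular, uniformly over unit $u\in\mathcal Z$ and intervals $I$ of bounded length,
$$\Pr(u\cdot X\in I)=O(n^{-1/2}).\tag{5}$$

This proves (i) when $h$ does not vanish on $\mathcal Z$. If it does vanish there, then $h(X)$ is a fixed nonzero multiple of $n$, and (i) again holds.

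For (ii), we first show that a bounded shift barely changes the law of $X$. Fix distinct $i,j\in S$. Generate each vote by tossing a fair coin between $i$ and $j$ with probability $2\delta$, and by using the residual distribution otherwise. Condition on the set of voters who toss the coin, say $N$ of them, and on the other votes. Then $X$ is a constant vector plus $\mathrm{Bin}(N,\frac12)(\mathbf e_i-\mathbf e_j)$.

By unimodality, the total variation distance between this binomial law and its shift by one is its largest atom, which is $O((N+1)^{-1/2})$. Also,
$$\mathbb E(N+1)^{-1/2}\le\big(\mathbb E(N+1)^{-1}\big)^{1/2}\le(2\delta(n+1))^{-1/2}.$$
By the triangle inequality, $X$ and $X+y$ are at total variation distance $O(n^{-1/2})$ for every bounded integer vector $y\in\mathcal Z$.

Let $\sigma(r)\equiv\sigma(r')\equiv n$, and choose such a $y$ with $y\equiv r'-r$. Then
$$\Pr(X\in Q,\ X\equiv r')=\Pr(X+y\in Q,\ X\equiv r)+O(n^{-1/2}).$$
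If exactly one of $X$ and $X+y$ lies in $Q$, then one of the $M$ half-spaces separates them. Its normal has a nonzero projection on $\mathcal Z$, with direction $u$, and $u\cdot X$ lies in a fixed interval of length at most $\|y\|$. By (5), this has probability $O(n^{-1/2})$.

So the $D^{s-1}$ numbers $\Pr(X\in Q,\ X\equiv r)$ agree up to $O(n^{-1/2})$. Their sum is $\Pr(X\in Q)$, and (4) completes the proof. ∎

**Proof of Claim 1.** For $x\in\mathbb N^S$ with $\sigma(x)=n$, put $z=(x-n\pi)/\sqrt n$. Stirling's formula gives a constant $c_\pi>0$ such that, uniformly for bounded $z$,
$$\Pr(X_n=x)=n^{-(s-1)/2}(\varphi(z)+o(1)),\qquad\varphi(z)=c_\pi\exp\Big(-\sum_i\frac{z_i^2}{2\pi_i}\Big).\tag{6}$$
For all such $x$ we also have
$$\Pr(X_n=x)=O\big(n^{-(s-1)/2}\exp(-\|z\|^2/4)\big).\tag{7}$$
To see this, let $J=n\,\mathrm{KL}(x/n\,\|\,\pi)$, so that $J\ge\|z\|^2/2$ by Pinsker's inequality. If all $x_i\ge n\pi_i/2$, Stirling's formula bounds the probability by $O(n^{-(s-1)/2}\exp(-J))$. Otherwise $\|z\|^2$ is at least a constant times $n$, and the general bound $\exp(-J)$ suffices.

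The congruence in the claim is clearly necessary, so assume it. Write $\pi=\sum_i\theta_ib_i$ with $\theta_i\ge0$, and note that $\sum_i\theta_i\sigma(b_i)=1$. Let $\mathcal M=\{u\in\mathbb R^d:\sum_i\sigma(b_i)u_i=0\}$. To each $t\in\mathbb Z^d$ for which $x=y+\sum_it_ib_i$ has $\sigma(x)=n$, associate
$$u=\frac{t-(n-\sigma(y))\theta}{\sqrt n}\in\mathcal M.$$
These $u$ form a translate of the lattice $n^{-1/2}(\mathcal M\cap\mathbb Z^d)$, which has rank $d-1$. Moreover, $z=\sum_iu_ib_i+o(1)$, uniformly.

The condition $t_i\ge0$ reads $u_i\ge0$ when $\theta_i=0$. When $\theta_i>0$, it is a lower bound on $u_i$ that tends to $-\infty$. Let $\mathcal M_+=\{u\in\mathcal M:u_i\ge0\text{ whenever }\theta_i=0\}$. By (6), the sum over bounded $u$ is a Riemann sum. By (7) and the independence of the $b_i$, its tail is uniformly small. Hence the probability equals
$$n^{-(s-1)/2}\,n^{(d-1)/2}\,(\omega+o(1)),\qquad \omega=\frac1{\mathrm{covol}(\mathcal M\cap\mathbb Z^d)}\int_{\mathcal M_+}\varphi\Big(\sum_iu_ib_i\Big)du .$$
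For $d=1$ this means $\omega=\varphi(0)$. Some $\theta_i$ is positive, and the other $d-1$ coordinates parametrize $\mathcal M$ freely. So $\mathcal M_+$ has nonempty interior in $\mathcal M$, and $\omega>0$. ∎

## Appendix B. Discussion: Which Cases Occur?

Theorem 1(c) expresses the probability of each case through the cones and labels of Lemma 2. Often some cases can be excluded without computing these.

**Proposition 1.** *Consider a GSR with real scores, and let $\pi$ (and $\pi'$, for CAV) have full support.*

1. *For every standard problem, $p_2=0$.*
2. *If the probability that $c$ wins does not tend to zero, then $p_4=p_5=0$ for constructive UCO, bribery, CAV, and CDV with target $c$.*

**Proof.** The winner depends only on the signs of finitely many nonzero forms $h$ of the histogram. If $1\le F\le C$, then a bounded change of the histogram changes the winner, so $|h(X_n)|=O(1)$ for some $h$. By Lemma 3(i) and Theorem 1(c), $p_2(n)=O(n^{-1/2})$. Since $p_2$ is periodic, it is zero.

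With probability tending to one, $X_n$ lies in an open cone cut out by these forms whose closure contains $\pi$. Under the hypothesis of part 2, $c$ therefore wins throughout one such cone $\mathcal O$. Choose $z\in\mathcal Z$ and $\epsilon>0$ such that $\mathcal O$ contains the ball of radius $\epsilon$ around $\pi+z$. Since $\mathcal O$ is an open convex cone with $\pi$ in its closure, it contains the ball of radius $\epsilon M$ around $N\pi+Mz$ whenever $N\ge M>0$.

Take $M=\sqrt n+\|X_n-n\pi\|$ and $y=n\pi+Mz-X_n$. Then $\sigma(y)=0$ and $\|y\|=O(M)$. For some $\lambda=O(M)$ we have $y+\lambda\pi\ge0$ and $y-\lambda\pi\le0$. Round these three vectors to integer vectors, preserving the zero sum or the signs. This gives a bribery, an addition, and a deletion of $O(M)$ votes. With probability tending to one, the required votes are available and each result lies in $\mathcal O$. Since $M/n\to0$ in probability, periodicity gives $p_4=p_5=0$. ∎

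For manipulation and bribery, part 2 is close to results of [14, 24]. Appendix B of [20] asks how often the cost of CAV, CDV, or MMCS is infinite under uniform votes. For CAV and CDV the limiting probability is zero, under every GSR in which each of the $m\ge2$ alternatives wins with probability tending to $1/m$. The destructive versions follow by electing another alternative. For MMCS the answer is $p_5(n)+O(n^{-1/2})$, and $p_5$ can be positive, as it is for STV [16].
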